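# When Does De Finetti + Sanov Equal Bayes? Classifying the Limits of Moment-Constrained Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition an exchangeable sample of size $N$ on $r$ empirical moments lying within $O(N^{-1/2})$ of a target $\alpha$. For a smooth prior, the posterior tends to the conditional law $\Pi_\alpha$ of the directing measure given its population moments. For an atomic prior, a covariance factor appears. We determine what can happen for an arbitrary prior, at almost every target under the prior law $\nu$ of the moments. Whenever a limit exists, it is $\Pi_\alpha$ reweighted by one of a family of functions indexed by the subspaces $W\subseteq\mathbb R^r$. For narrow windows the weight is the inverse square root of the determinant of the moment covariance on $W^\perp$. If the covariance varies enough given the moments, a limit exists exactly when $\nu$ has a flat tangent at $\alpha$. Convergence of the predictions then forces $\nu$ to have integer local dimension and to be carried by Lipschitz graphs. For one constraint and nonatomic $\nu$, the limit is Bayes conditioning or does not exist. Nonexistence occurs at almost every target for a prior on three letters.

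**Keywords:** Exchangeability; Moment constraints; Borel–Kolmogorov paradox; Tangent measures; Rectifiability.

## 1 Introduction

A Bayesian can impose a moment constraint on the population or on a large sample. The first operation disintegrates the prior. The second is the constrained-horizon experiment of Polson and Zantedeschi [12]. The law of large numbers suggests that the two agree in the limit, but sampling noise differs among the components of a de Finetti mixture, and the difference can survive. This paper classifies the ways in which it can survive.

### 1.1 The question

Let $\mu\sim\Pi$ and, given $\mu$, let $X_1,X_2,\dots$ be i.i.d. $\mu$, with empirical measure $\widehat P_N$. For an $\mathbb R^r$-valued function $g$, write
$$a(\mu)=\langle g,\mu\rangle,\qquad \Omega(\mu)=\operatorname{Cov}_\mu(g).$$
Let $\nu$ be the law of $a(\mu)$, and fix a disintegration $\Pi=\int\Pi_a\,\nu(da)$. The constraint and the constraint posterior are
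$$E_N=\{\|\langle g,\widehat P_N\rangle-\alpha\|_\infty\le\varepsilon_N\},\qquad \Pi_{N,\alpha}(d\mu)\propto\mathbb P_\mu(E_N)\,\Pi(d\mu).$$
We write $\mathbb Q_N$ for the joint law conditioned on $E_N$.

Two limits for this model are computed in [12, §4.2]. Under smoothness and local limit hypotheses, $\Pi_{N,\alpha}\Rightarrow\Pi_\alpha$, because the covariance cancels. For a prior with two atoms, the limit favors the atom of smaller variance. We ask which other reweightings of $\Pi_\alpha$ can occur, and what the mere existence of a limit says about the prior.

### 1.2 A three-letter example

**Example 1.** Take the alphabet $\{0,1,2\}$ and $g(x)=x$. The law
$$\mu(b,v)=\big(\tfrac12(v+b^2-b),\ 1-v-b^2,\ \tfrac12(v+b^2+b)\big)$$
has mean $1+b$ and variance $v$. Let $v$ be uniform on $\{0.5,0.8\}$ and independent of $b\in[0,0.2]$. Take $\varepsilon_N=N^{-3/4}$, and let $O_N$ be the posterior odds of $v=0.8$ against $v=0.5$.

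If $b=0$, this is the two-atom prior of [12], and $O_N\to1.6^{-1/2}$. If $b$ has a density, $O_N\to1$ at almost every target. When the law of $b$ has dimension $\theta\in(0,1)$, scaling suggests the limit $1.6^{(\theta-1)/2}$. We show that, for every law of $b$, the targets at which such a limit occurs form a $\nu$-null set.

### 1.3 Scope

We treat equality constraints at $\nu$-almost every target, which is the generality in which $\Pi_\alpha$ is defined. These constraints are reachable in the sense of [12]. The limits found below are carried by $\{a(\mu)=\alpha\}$, where the $I$-projection is the identity. No continuity, density or dimension hypothesis is placed on the prior.

### 1.4 Prior art and contribution

The closest work is [12]. Its general limit theorem assumes that the constraint posterior converges, and it leaves uniqueness of subsequential limits open. Its co-area corollary works at a specified target under regularity hypotheses.

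The measure $\Pi_{N,\alpha}$ is also a posterior of the kind used in approximate Bayesian computation. For posteriors given a summary statistic, Marin et al. [7] prove concentration on the identified set under a power-law prior mass condition. Frazier et al. [3] find the limiting shape in identified models, and Jiang [5] treats quasi-posteriors under partial identification. Conditioning on shrinking neighborhoods of the population moment recovers $\Pi_\alpha$ almost everywhere for every prior [10]; see [1] for the Borel–Kolmogorov background. The effects studied here come from sampling noise.

Theorem 1 lists all possible limits, and Theorem 2 characterizes their existence. Corollary 1 derives rectifiability from convergence. Section 5.1 shows that subsequential limits need not be unique, at almost every target.

These statements resemble the density theorems of Marstrand [8] and Preiss [13], which compare the mass of a ball with a power of its radius. Here the hypothesis compares averages against different covariances at a common scale. It supplies no exponent, density bound or doubling condition. We borrow four ideas from that literature.

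- Recentering of tangent measures is due to Preiss [13]; see also [9, Ch. 14].
- So is the continuity argument across scales in Theorem 2.
- Kirchheim and Preiss [6] use Gaussian integrals to place a support inside an analytic variety.
- Step 1 of Proposition 3 parallels Pigati [11, Lemma 2.3], and Step 2 is related to his anisotropic blow-down.

The main new step is Proposition 2. It integrates the comparison over an analytic manifold of least dimension and reads the weight off the tangent plane.

Section 2 reduces the problem to tangent measures, and Section 3 proves their rigidity. Section 4 gives the classification and Section 5 gives examples. The appendix proves the statements of Section 2.

## 2 Constraint posteriors and tangent measures

### 2.1 Standing assumptions

**(A1)** *Bounded moments.* The sample space $\mathcal X$ is compact metric, and $g$ is bounded and Borel. The space $\mathcal P$ of laws on $\mathcal X$ carries the weak topology.

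**(A2)** *Windows.* $N\varepsilon_N\to\infty$ and $c_N:=\sqrt N\varepsilon_N\to c\in[0,\infty)$.

**(A3)** *Nondegenerate target.* For some open $O\ni\alpha$,
$$\int_{\{a(\mu)\in O\}}\det\Omega(\mu)^{-1/2}\,\Pi(d\mu)<\infty .$$

"Almost every target" means $\nu$-almost every $\alpha$ satisfying (A3). On a finite alphabet, (A3) holds for every prior unless $\alpha$ lies in one of the finitely many proper affine subspaces spanned by values of $g$. Indeed, $\Omega(\mu)$ can be singular only when $a(\mu)$ lies in such a subspace, and the simplex is compact. The window $\varepsilon_N=N^{-1/2}$ used in the examples of [12] has $c=1$.

### 2.2 Subspace weights

Let $\phi_\Omega$ be the $N(0,\Omega)$ density. For a linear subspace $W$, let $\lambda_W$ be Lebesgue measure on $W$, with $\lambda_{\{0\}}=\delta_0$. Define
$$\kappa_\Omega(x)=2^{-r}\int_{[-1,1]^r}\phi_\Omega(x-cu)\,du,\qquad w_W(\Omega)=\int\kappa_\Omega\,d\lambda_W,$$
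and the probability measures
$$\Pi^W_\alpha(d\mu)\propto w_W(\Omega(\mu))\,\Pi_\alpha(d\mu).\tag{1}$$
Since $w_{\mathbb R^r}=1$, the choice $W=\mathbb R^r$ gives Bayes conditioning.

For $c=0$, put $L=W^\perp$, let $\Omega_L$ be the compression of $\Omega$ to $L$, and set $q_\Omega(z)=z^\top\Omega_L^{-1}z$ for $z\in L$. The formula for a Gaussian marginal gives
$$w_W(\Omega)=\det(2\pi\Omega_L)^{-1/2},\qquad \int\phi_\Omega(z+u)\,\lambda_W(du)=w_W(\Omega)\,e^{-q_\Omega(z)/2}.\tag{2}$$

Let $K_\alpha$ be the support, within the positive definite cone, of the law of $\Omega(\mu)$ under $\Pi_\alpha$. Call a subset $K$ of the cone *separating* if one of the following holds.

**(S1)** $r=1$ and $K$ has at least two points.

**(S2)** $c=0$ and no two of the functions $w_W$ are proportional on $K$.

**(S3)** $K$ has nonempty interior.

For one constraint, (S1) says only that the mean $\alpha$ does not determine the variance. On a finite alphabet, $K_\alpha$ satisfies (S3) if the functions $1,g_i,g_ig_j$ $(i\le j)$ are linearly independent and $\operatorname{supp}\Pi_\alpha$ contains a relatively open set of strictly positive laws with moments $\alpha$.

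### 2.3 Tangent measures

Write $B(x,\rho)$ for a closed ball, $B_R=B(0,R)$, and $V(\rho)=\nu(B(\alpha,\rho))$. We say that $\nu$ is *flat at $\alpha$ along $W$* if
$$\nu(\alpha+\rho\,\cdot\,)/V(\rho)\longrightarrow\lambda_W/\lambda_W(B_1)\quad\text{vaguely as }\rho\downarrow0 .$$

Gaussian kernels have unbounded support, so we need a topology that controls tails. Put $\omega(x)=(1+|x|)^{-r-2}$. Let $\mathcal M$ consist of the nonzero measures $\tau$ on $\mathbb R^r$ with $\int\omega\,d\tau<\infty$, taken modulo positive scalars and normalized by $\int\omega\,d\tau=1$. The Prokhorov distance between the probabilities $\omega\tau$ defines a separable metric $\operatorname{dist}$ on $\mathcal M$.

Define $\tau_{x,s}(A)\propto\tau(x+sA)$. The map $(\tau,x,s)\mapsto\tau_{x,s}$ is continuous, because $\omega((y-x)/s)/\omega(y)$ is continuous and is bounded in $y$, locally uniformly in $(x,s)$. Let $\operatorname{Tan}(\tau,x)$ be the set of limit points of $\tau_{x,s}$ in $\mathcal M$ as $s\downarrow0$. It is closed and invariant under dilations.

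By Prokhorov's theorem, a sequence $\zeta_i$ is relatively compact in $\mathcal M$ if, for some $R_i\to\infty$,
$$\zeta_i(B_R)\le CR^{r+1}\zeta_i(B_1)\quad(1\le R\le R_i),\qquad \int_{|x|>R_i}\omega\,d\zeta_i=o(\zeta_i(B_1)).\tag{3}$$
Flatness gives $V(2\rho)/V(\rho)\to2^{\dim W}$, and hence (3). Thus $\nu$ is flat at $\alpha$ along $W$ exactly when $\nu_{\alpha,\rho}\to\lambda_W$ in $\mathcal M$.

**Lemma 1 (Existence and recentering).** *Let $\zeta\in\mathcal M$. For $\zeta$-almost every $a$, the set $\operatorname{Tan}(\zeta,a)$ is nonempty, and it contains $\tau_{x,s}$ whenever it contains $\tau$, $x\in\operatorname{supp}\tau$ and $s>0$. In particular, it then contains $\operatorname{Tan}(\tau,x)$.*

### 2.4 The posterior along a blow-up

**Proposition 1 (Reduction).** *At almost every target the following hold.*

*(i) If $\nu_{\alpha,N^{-1/2}}\to\tau$ along a subsequence, then along it $\Pi_{N,\alpha}$ converges weakly to the law proportional to*
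$$\Big(\int\kappa_{\Omega(\mu)}\,d\tau\Big)\,\Pi_\alpha(d\mu).$$

*(ii) The block laws $\mathbb Q_N(X_{1:m}\in\cdot)$ converge weakly for every $m$ if and only if $\Pi_{N,\alpha}$ has a weak limit $\Pi_\infty$. Their limits are then $\int\mu^{\otimes m}\,\Pi_\infty(d\mu)$.*

By (ii), each convergence statement about the posterior below is also a statement about prediction.

## 3 Balanced measures

Fix a nonempty set $K$ of positive definite matrices and a function $w:K\to(0,\infty)$. For $\tau\in\mathcal M$, define
$$F_{\Omega,s}(x)=\frac1{w(\Omega)}\int\kappa_\Omega\Big(\frac{y-x}s\Big)\,\tau(dy).$$
These functions are real analytic in $x$, since $\tau$ has polynomial growth. Let $Z(\tau)$ be the closed set of points $x$ at which, for each $s>0$, the value $F_{\Omega,s}(x)$ is the same for all $\Omega\in K$. Call $\tau$ *balanced* if $\operatorname{supp}\tau\subseteq Z(\tau)$.

### 3.1 Identifying the weight

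**Proposition 2 (Tangent-plane identity).** *Let $\tau$ be balanced, with support $S$.*

*(i) There is a subspace $W$ such that $w\propto w_W$ on $K$.*

*(ii) Under (S1) or (S2), $W$ is unique. Every open set meeting $S$ contains an open set $U$ for which $S\cap U$ is nonempty and lies in a translate of $W$. Moreover, $S+W\subseteq Z(\tau)$.*

*Proof.* Fix an open set $U_0$ meeting $S$. Consider pairs $(U,M)$ in which $U\subseteq U_0$ is open, $M$ is a connected real-analytic submanifold closed in $U$, and $\emptyset\ne S\cap U\subseteq M$. A small open ball $U=M$ gives one such pair. Choose a pair with $d=\dim M$ minimal.

We claim that an analytic function $f$ on $M$ that vanishes on $S\cap U$ vanishes identically. This is clear if $d=0$. Otherwise, suppose $f\not\equiv0$ and take a chart around a point of $S\cap U$. There is a least $n\ge1$ such that some derivative of $f$ of order $n$ is nonzero at some point $y\in S$ in the chart. Some derivative $h$ of order $n-1$ then vanishes at all points of $S$ in the chart and has $dh(y)\ne0$. Near $y$, the set $S$ lies in the analytic manifold $\{h=0\}$ of dimension $d-1$. This contradicts minimality.

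Applying the claim to $F_{\Omega,s}-F_{\Omega',s}$ gives $M\subseteq Z(\tau)$. For $\psi\in C_c(U)$, put
$$I_{\Omega,s}(y)=s^{-d}\int_M\psi(x)\,\kappa_\Omega\Big(\frac{y-x}s\Big)\,\mathcal H^d(dx),$$
where $\mathcal H^d$ is Hausdorff measure. By Fubini's theorem,
$$\frac1{w(\Omega)}\int I_{\Omega,s}\,d\tau=s^{-d}\int_M\psi\,F_{\Omega,s}\,d\mathcal H^d,$$
and the right side does not depend on $\Omega\in K$.

Let $s\downarrow0$. For $y\in M$ we have $I_{\Omega,s}(y)\to\psi(y)\,w_{T_yM}(\Omega)$, and for $y\notin U$ the limit is zero. These cases cover $S$. The compact set $M\cap\operatorname{supp}\psi$ has $\mathcal H^d$-measure at most $Ct^d$ in any ball of radius $t$, and $\kappa_\Omega$ has Gaussian tails. Hence $|I_{\Omega,s}|\le C\omega$ for $s\le1$. By dominated convergence,
$$\int\psi(y)\,\frac{w_{T_yM}(\Omega)}{w(\Omega)}\,\tau(dy)$$
does not depend on $\Omega\in K$. Since $\psi$ is arbitrary and $T_yM$ is continuous in $y$, we obtain $w\propto w_{T_yM}$ for every $y\in S\cap U$. This proves (i).

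Uniqueness of $W$ is part of (S2). Under (S1) it holds because $w_{\mathbb R}=1$, while $w_{\{0\}}$ is strictly decreasing in the variance. Thus $T_yM=W$ on $S\cap U$. The orthogonal projection onto $T_yM$ is analytic in $y$, so the claim gives $T_yM=W$ on all of $M$. Hence $M$ is an open subset of $y+W$, and analyticity of $F_{\Omega,s}$ gives $y+W\subseteq Z(\tau)$. As $U_0$ was arbitrary, such points $y$ are dense in $S$. Since $Z(\tau)$ is closed, (ii) follows. ∎

### 3.2 Rigidity

For the rest of this section, assume (S1) or (S2) and take $w=w_W$. Put $d=\dim W$ and $L=W^\perp$.

**Lemma 2 (Polynomial density).** *A balanced measure carried by a translate of $W$ has a polynomial density on that translate.*

*Proof.* We may assume that $d\ge1$ and that $\tau$ is carried by $W$. Let $p_\Omega=\kappa_\Omega|_W/w_W(\Omega)$, an even Schwartz density on $W$. Proposition 2 gives $W\subseteq Z(\tau)$. Taking Fourier transforms on $W$,
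$$\widehat\tau\cdot\big(\widehat p_\Omega(s\,\cdot)-\widehat p_{\Omega'}(s\,\cdot)\big)=0\qquad(s>0,\ \Omega,\Omega'\in K).$$
For a unit vector $e\in W$, Fourier inversion gives
$$\frac1{2\pi}\int_{\mathbb R}\widehat p_\Omega(te)\,dt=\frac{w_{W\cap e^\perp}(\Omega)}{w_W(\Omega)},$$
which is not constant on $K$. So at each nonzero frequency, one of the multipliers above is nonzero. The tempered distribution $\widehat\tau$ is therefore supported at the origin, and $\tau$ has a polynomial density. ∎

By weak convergence, there are $\eta_0,b_0>0$ such that
$$\operatorname{dist}(\zeta,\lambda_W)\le\eta_0\quad\Longrightarrow\quad\zeta(B_2)\le2^{d+1/2}\zeta(B_1)\ \text{ and }\ \zeta(B_1)\ge b_0.\tag{4}$$

**Proposition 3 (Flatness from large scales).** *There is $\eta_1\in(0,\eta_0]$ with the following property. If $\tau$ is balanced, $0\in Z(\tau)$, and $\operatorname{dist}(\tau_{0,s},\lambda_W)\le\eta_1$ for all $s\ge1$, then $\tau=\lambda_W$.*

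*Proof.* We first show that $S=\operatorname{supp}\tau$ lies in one translate of $W$. This is trivial if $W=\mathbb R^r$.

Under (S1) with $W=\{0\}$, Proposition 2 gives an isolated point $x$ of $S$. For $v<v'$ in $K$, the function $\kappa_{v'}(u)/\kappa_{v'}(0)-\kappa_v(u)/\kappa_v(0)$ vanishes at $0$ and is positive for large $|u|$. The identity $F_{v',s}(x)=F_{v,s}(x)$ for small $s$ therefore forces $S=\{x\}$.

Now assume (S2) and $L\ne\{0\}$. Let $\Sigma$ be the closure of the projection of $S$ onto $L$, so that $\Sigma+W\subseteq Z(\tau)$. For a unit vector $z\in L$, integrating (2) along $\mathbb Rz$ gives
$$w_{W+\mathbb Rz}(\Omega)/w_W(\Omega)=\{2\pi/q_\Omega(z)\}^{1/2}.$$
Hence $q_\Omega(z)$ is not constant on $K$. By compactness of the sphere, there are $\Omega_0,\dots,\Omega_J\in K$ and $\gamma>0$ with
$$\max_j|q_{\Omega_j}(z)-q_{\Omega_0}(z)|\ge\gamma|z|^2\qquad(z\in L).\tag{5}$$

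*Step 1: $\Sigma$ is bounded.* For $\zeta\in\mathcal M$ and $z\in L$, put
$$H_j^\zeta(z)=\int\Big\{\frac{\phi_{\Omega_j}(y-z)}{w_W(\Omega_j)}-\frac{\phi_{\Omega_0}(y-z)}{w_W(\Omega_0)}\Big\}\,\zeta(dy).$$
Its derivatives of order at most three are bounded on $|z|\le1$, uniformly in $\zeta$. Its quadratic Taylor term $Q_j^\zeta$ at zero is continuous in $\zeta$. By (2), $Q_j^{\lambda_W}$ is a fixed nonzero multiple of $q_{\Omega_j}-q_{\Omega_0}$. By (5), we can choose $\eta_1$ and $\gamma'>0$ so that $\max_j|Q_j^\zeta(z)|\ge\gamma'|z|^2$ whenever $\operatorname{dist}(\zeta,\lambda_W)\le\eta_1$.

Take $\zeta=\tau_{0,s}$. Then $H_j^\zeta(z/s)=0$ for $z\in\Sigma\cup\{0\}$. Multiplying Taylor's formula by $s^2$ gives linear forms $\ell_{j,s}$ with
$$|\ell_{j,s}(z)+Q_j^\zeta(z)|\le C|z|^3/s\qquad(z\in\Sigma,\ s\ge\max\{1,|z|\}).$$
Evaluate this on a basis of $\operatorname{span}\Sigma$ chosen from $\Sigma$. It shows that the restrictions of $\ell_{j,s}$ to that span stay bounded as $s\to\infty$. Letting $s\to\infty$ now gives $\gamma'|z|^2\le C'|z|$ on $\Sigma$, with $C'$ independent of $z$.

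*Step 2: $\Sigma$ is a point.* Write $y=y_W+y_L$. Fix $x\in\Sigma$, $s>0$ and $\Omega\in K$. Since $\Sigma$ is bounded, (2) gives, as $R\to\infty$ and uniformly in $y\in S$,
$$\int e^{-|u|/R}\phi_\Omega\Big(\frac{y-x-u}s\Big)\lambda_W(du)=s^dw_W(\Omega)\,e^{-|y_W|/R}\Big\{e^{-q_\Omega(y_L-x)/(2s^2)}+o(1)\Big\}.$$
Let $\pi_R$ be the projection onto $\Sigma$ of the finite measure $e^{-|y_W|/R}\tau(dy)$, normalized to mass one. Let $\pi$ be a weak limit point of $\pi_R$.

Because $x+W\subseteq Z(\tau)$, the integral $\int e^{-|u|/R}F_{\Omega,s}(x+u)\,\lambda_W(du)$ does not depend on $\Omega$. Hence neither does $\int e^{-q_\Omega(z-x)/(2s^2)}\pi(dz)$. Expanding in $s^{-2}$, and writing $\bar z$ for the mean of $\pi$, we find that
$$q_\Omega(x-\bar z)+\int q_\Omega(z-\bar z)\,\pi(dz)$$
is independent of $\Omega\in K$ for every $x\in\Sigma$. Integrating in $x$ against $\pi$ shows that the second term is independent of $\Omega$. The first is then independent of $\Omega$ too, and (5) gives $x=\bar z$.

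*Step 3: conclusion.* In all cases, $\tau$ is carried by $x_0+W$ for some $x_0\in L$. It has a polynomial density by Lemma 2. By (4), $\tau(B_R)=O(R^{d+1/2})$. A nonnegative polynomial of degree $n$ has integral of order $R^{d+n}$ over such balls, so the density is constant.

The condition $0\in Z(\tau)$ now says that $\int\kappa_\Omega(tx_0+u)\,\lambda_W(du)/w_W(\Omega)$ is independent of $\Omega$ for each $t>0$. If $x_0\ne0$, integration over $t$ gives $w_{W+\mathbb Rx_0}\propto w_W$, which is excluded. Hence $\tau=\lambda_W$. ∎

## 4 The classification of limits

**Theorem 1 (Possible limits).** *For every prior and almost every target, if $\Pi_{N,\alpha}$ converges weakly, then its limit is the law $\Pi_\alpha^W$ of (1) for some linear subspace $W\subseteq\mathbb R^r$.*

*Proof.* Take a target at which Lemma 1 and Proposition 1 hold. If $\nu_{\alpha,\rho_i}\to\tau$, then also $\nu_{\alpha,N_i^{-1/2}}\to\tau$ for $N_i=\lceil\rho_i^{-2}\rceil$. Thus every $\tau\in\operatorname{Tan}(\nu,\alpha)$ produces a subsequential limit through Proposition 1, and these limits coincide. By continuity in $\Omega$,
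$$\text{the functions }\ \Omega\mapsto\int\kappa_\Omega\,d\tau,\quad\tau\in\operatorname{Tan}(\nu,\alpha),\ \text{ are mutually proportional on }K_\alpha.\tag{6}$$

Let $w$ be one of these functions, and take $K=K_\alpha$. If $\tau$ is a tangent measure, then so is $\tau_{x,s}$ for $x\in\operatorname{supp}\tau\cup\{0\}$ and $s>0$. By (6), every tangent measure is therefore balanced and has $0\in Z(\tau)$. Proposition 2(i) gives $w\propto w_W$. ∎

### 4.1 Existence of the limit

**Theorem 2 (Convergence and flatness).** *For every prior and almost every target:*

*(i) If $\nu$ is flat at $\alpha$ along $W$, then $\Pi_{N,\alpha}\Rightarrow\Pi_\alpha^W$.*

*(ii) If $K_\alpha$ is separating and $\Pi_{N,\alpha}$ converges, then $\nu$ is flat at $\alpha$ along some subspace.*

*Proof.* Part (i) is Proposition 1(i). For (ii) we use only (6) and Lemma 1.

First we reduce (S3) to (S2). The functions in (6) are analytic in $\Omega$, so under (S3) they are proportional on the whole positive definite cone. Apply this to the dilates $\tau_{0,1/t}$ and the matrices $t^2\Omega$. As $t\to\infty$, we have $t^r\kappa_{t^2\Omega}(ty)\to\phi_\Omega(y)$, with Gaussian domination. Thus (6) holds with $c=0$ on the whole cone. The cone satisfies (S2): if $e\in W\setminus W'$, then $w_W$ is constant along $I+tee^\top$ and $w_{W'}$ is not.

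We may therefore assume (S1) or (S2). As in Theorem 1, there is a subspace $W$, of dimension $d$, such that every tangent measure is balanced for $w_W$ and has $0\in Z(\tau)$.

Next we show that $\lambda_W$ is a tangent measure. Take any $\tau\in\operatorname{Tan}(\nu,\alpha)$ and an open set $U$ as in Proposition 2(ii). By Lemma 1, $\tau$ has a tangent measure $\tau'$ at some point of $U\cap\operatorname{supp}\tau$. This $\tau'$ is carried by $W$ and belongs to $\operatorname{Tan}(\nu,\alpha)$. By Lemma 2 it has a polynomial density. Blowing up at a point where the density is positive gives $\lambda_W\in\operatorname{Tan}(\nu,\alpha)$.

Put $D(\rho)=\operatorname{dist}(\nu_{\alpha,\rho},\lambda_W)$, and choose $\rho_i\downarrow0$ with $D(\rho_i)\to0$. Suppose that $\limsup_{\rho\downarrow0}D(\rho)>\eta$ for some $\eta\in(0,\eta_1]$. For large $i$, let $\rho_i'$ be the largest $\rho<\rho_i$ with $D(\rho)=\eta$. Continuity and the dilation invariance of $\lambda_W$ give $R_i:=\rho_i/\rho_i'\to\infty$.

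Since $D\le\eta$ on $[\rho_i',\rho_i]$, (4) gives $V(R\rho_i')\le CR^{d+1/2}V(\rho_i')$ for $1\le R\le R_i$. It also gives
$$\int_{|y-\alpha|>\rho_i}\omega\Big(\frac{y-\alpha}{\rho_i'}\Big)\nu(dy)\le CR_i^{-r-2}\int\omega\Big(\frac{y-\alpha}{\rho_i}\Big)\nu(dy)\le C'R_i^{-r-2}V(\rho_i)=o(V(\rho_i')).$$
By (3), a subsequence of $\nu_{\alpha,\rho_i'}$ converges to a tangent measure $\tau$. It satisfies $\operatorname{dist}(\tau,\lambda_W)=\eta$ and $\operatorname{dist}(\tau_{0,s},\lambda_W)\le\eta$ for all $s\ge1$. This contradicts Proposition 3, so $D(\rho)\to0$. ∎

An absolutely continuous $\nu$ is flat along $\mathbb R^r$ almost everywhere. The co-area limit of [12] therefore holds at almost every target without its continuity and local limit hypotheses. If $\nu$ has a density on a submanifold, $W$ is the tangent space, so every subspace occurs. Under (S1) or (S3), existence of the limit depends on $\nu$ alone, and not on the window or the conditional laws.

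### 4.2 Rectifiability and the scalar trichotomy

**Corollary 1 (Rectifiability).** *Up to a $\nu$-null set, the targets at which $K_\alpha$ is separating and $\Pi_{N,\alpha}$ converges form a union $A_0\cup\dots\cup A_r$, where $A_d$ is covered by countably many $d$-dimensional Lipschitz graphs and $\log V(\rho)/\log\rho\to d$ on $A_d$.*

*Proof.* Let $A_d$ consist of those targets at which $\nu$ is flat along a $d$-dimensional subspace. The limit follows from $V(2\rho)/V(\rho)\to2^d$.

The covering is the usual cone argument. Put $C=2\cdot16^r$. For each $a\in A_d$ there are an integer $n$ and a subspace $W_0$, from a countable dense set of $d$-planes, such that for $\rho<1/n$,
$$\nu(B(a,4\rho))\le C\nu(B(a,\rho/4)),$$
$$\nu\{y\in B(a,2\rho):|(y-a)_{W_0^\perp}|\ge\rho/4\}<\nu(B(a,2\rho))/C.$$
Suppose $a,b$ share the pair $(n,W_0)$ and $0<\rho=|a-b|<1/n$. If $|(b-a)_{W_0^\perp}|\ge\rho/2$, then $B(b,\rho/4)$ lies in the displayed set. Its mass is at least $\nu(B(b,4\rho))/C\ge\nu(B(a,2\rho))/C$, a contradiction. So the points sharing $(n,W_0)$ lie locally on a Lipschitz graph over $W_0$. ∎

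**Corollary 2 (One constraint).** *Let $r=1$ and $\sigma^2=\operatorname{Var}_\mu(g)$. At almost every target where $\sigma$ is not $\Pi_\alpha$-almost surely constant, exactly one row of the following table applies.*

| Behavior of $\nu$ at $\alpha$ | Limit of $\Pi_{N,\alpha}$ |
|---|---|
| atom | $\propto\sigma^{-1}\Pi_\alpha$ if $c=0$; $\ \propto\{2\Phi(c/\sigma)-1\}\Pi_\alpha$ if $c>0$ |
| flat along $\mathbb R$ | $\Pi_\alpha$ |
| anything else | does not exist |

*At almost every target where $\sigma$ is constant, the only possible limit is $\Pi_\alpha$.*

*Proof.* The measure $\nu$ is flat along $\{0\}$ at each atom. Conversely, $A_0$ is countable, so almost all its points are atoms. Apply Theorems 1 and 2. ∎

Absolute continuity is not necessary for the second row. Preiss [13] constructed singular measures on the line that are flat along $\mathbb R$ almost everywhere.

### 4.3 Wide windows

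Above the scale $N^{-1/2}$, the geometry of $\nu$ matters only at a sparse set of horizons.

**Proposition 4 (Wide windows).** *Assume only (A1), and let $\varepsilon_N=N^{-\gamma}$ with $0<\gamma<1/2$. For $\nu$-almost every $\alpha$, there is a set $\mathcal N$ with $\sum_{N\in\mathcal N}1/N<\infty$ such that $\Pi_{N,\alpha}\Rightarrow\Pi_\alpha$ along $N\notin\mathcal N$.*

*Proof.* In this proof, define $V$ using cubes. At almost every $\alpha$, we have $V(t)\ge t^r/C$ for small $t$, and $\Pi(\cdot\mid\|a(\mu)-\alpha\|_\infty\le t)\Rightarrow\Pi_\alpha$, by the differentiation theorem stated in the appendix.

Fix $0<\beta<1/2-\gamma$ and put $t_N^\pm=(1\pm N^{-\beta})\varepsilon_N$. By Hoeffding's inequality [4], up to superpolynomially small errors, $\mathbb P_\mu(E_N)$ is $1$ when $\|a(\mu)-\alpha\|_\infty\le t_N^-$ and $0$ when this distance exceeds $t_N^+$. So convergence holds along any sequence on which $b_N=\log\{V(t_N^+)/V(t_N^-)\}\to0$.

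For $2^j\le N<2^{j+1}$, each $t$ lies in $O(2^{j(1-\beta)})$ of the intervals $(t_N^-,t_N^+]$. The increase of $\log V$ over their range is $O(j)$. Hence the $b_N$ in this block sum to $O(j2^{j(1-\beta)})$. By Markov's inequality, $\mathcal N=\{N:b_N>N^{-\beta/2}\}$ has the required property. ∎

## 5 Examples

### 5.1 A prior with no limiting predictive

In Example 1, give $b$ the middle-thirds Cantor law scaled to $[0,0.2]$. All components are uniformly positive, and $K_\alpha=\{0.5,0.8\}$. On the support of $\nu$ we have $V(\rho)\asymp\rho^\theta$ with $\theta=\log2/\log3$, so $\nu$ is nowhere flat.

For every window satisfying (A2), Theorem 2 shows that $\Pi_{N,\alpha}$ fails to converge at almost every target. The posterior of $b$ concentrates at $\alpha-1$, so it is the posterior of $v$ that oscillates. Hence even the one-step predictive
$$\mathbb Q_N(X_1=1)=1-(\alpha-1)^2-\mathbb E_{\Pi_{N,\alpha}}[v]+o(1)$$
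has no limit.

### 5.2 Exceptional targets

Now give $b$ a density proportional to $b^{\theta-1}$, with $0<\theta<1$, and take $\alpha=1$ and $c=0$. The proof of Proposition 1 applies at this target, because the conditional laws are continuous and uniformly nondegenerate. The blow-ups converge to $x^{\theta-1}dx$ on the half-line, so $O_N\to1.6^{(\theta-1)/2}$. Fractional weights thus occur at individual targets, and the null set in Theorem 1 cannot be removed.

### 5.3 The need for separation

Take two independent copies of Example 1, with one constraint on each. In the first, let $b$ be uniform. In the second, let $b$ have the Cantor law and fix $v=0.5$. The posterior factorizes. At almost every target, its first factor converges by Theorem 2(i) and its second converges to a point mass. Yet $\nu$ is nowhere flat. For $r\ge2$, a nonconstant covariance is therefore not enough for Theorem 2(ii).

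## 6 Discussion

The cancellation of the covariance observed in [12] takes place along the tangent directions of $\nu$. In the normal directions the prior already pins down the moments, and the constraint favors components that reproduce them with little noise. Theorem 1 shows that, at almost every target, every limit has a weight of this form. Under separation, Theorem 2 shows that a limit requires an actual tangent plane.

We have not treated unreachable constraints, unbounded $g$, or windows of order $1/N$, where lattice effects enter. Without separation, Theorem 1 still lists the possible limits, but we do not have a geometric criterion for their existence.

## Appendix: Proofs

We use the Besicovitch differentiation theorem in the following form [2, §§2.8–2.9]. Let $\zeta$ be a Radon measure on $\mathbb R^r$, and let $G$ be locally integrable with values in a separable Banach space. At $\zeta$-almost every $a$, we have $\liminf_{\rho\downarrow0}\zeta(B(a,\rho))/\rho^r>0$, and the $\zeta$-average of $\|G-G(a)\|$ over $B(a,\rho)$ tends to zero. The same holds for cubes.

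*Proof of Lemma 1.* For almost every $a$, the ratio $\zeta(B(a,\rho))/\rho^{r+1}$ tends to infinity as $\rho\downarrow0$. Choose $\rho_i\in[1/i,1]$ at which it is at least half its supremum over that interval. Then $\rho_i\to0$, and $\zeta_{a,\rho_i}$ satisfies the first condition in (3) with $R_i=1/\rho_i$. The second holds because
$$\int_{|y-a|>1}\omega((y-a)/\rho_i)\,\zeta(dy)=O(\rho_i^{r+2}).$$
This proves existence.

For recentering we adapt Preiss's argument. It suffices to take $s=1$. If the claim fails, there are an integer $n$ and a set $A$ of positive outer measure with the following property. Each $a\in A$ has $\tau^a\in\operatorname{Tan}(\zeta,a)$ and $x_a\in\operatorname{supp}\tau^a$ such that
$$\operatorname{dist}(\tau^a_{x_a,1},\zeta_{a,\rho})>1/n\qquad(\rho<1/n).\tag{7}$$
By separability, we may shrink $A$ so that the measures $\tau^a_{x_a,1}$ lie within $1/(2n)$ of one another.

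Choose $a\in A$ that is a $\zeta$-density point of the closure $\bar A$, and let $\zeta_{a,\rho_i}\to\tau^a$. For $0<\delta<1$ and large $i$, the open ball of radius $\delta\rho_i$ around $a+\rho_ix_a$ carries a fixed positive fraction of the mass of $B(a,(|x_a|+1)\rho_i)$. It therefore meets $\bar A$, and hence $A$, for large $i$. Thus there are $a_i\in A$ with $(a_i-a)/\rho_i\to x_a$. By continuity, $\zeta_{a_i,\rho_i}\to\tau^a_{x_a,1}$, which contradicts (7) at $a_i$. ∎

For Proposition 1 we need a local limit estimate in the manner of Stone [14]. Put
$$\xi_N=\sqrt N\{\langle g,\widehat P_N\rangle-a(\mu)\},\qquad\kappa_{N,\mu}(x)=(2c_N)^{-r}\,\mathbb P_\mu(\|x+\xi_N\|_\infty\le c_N).$$

**Lemma 3 (Local limit with tails).** *Assume (A1) and (A2). There are $C,b>0$ such that, for all large $N$ and all $\mu$ with nonsingular covariance,*
$$\max\{\kappa_{N,\mu}(x),\,\kappa_{\Omega(\mu)}(x)\}\le C\det\Omega(\mu)^{-1/2}e^{-b|x|^2}.$$
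*Moreover, $\sup_x|\kappa_{N,\mu}(x)-\kappa_{\Omega(\mu)}(x)|/\omega(x)\to0$ uniformly on $\{\det\Omega\ge\delta\}$, for each $\delta>0$.*

*Proof.* Let $\varphi$ be the characteristic function of $g(X_1)-a(\mu)$. Since $\cos t\le1-t^2/3$ on $[-1,1]$, symmetrization gives
$$|\varphi(u)|^2\le1-\tfrac23u^\top\Omega u\qquad\text{for }|u|\le1/(2\sup|g|).$$
Let $h$ be continuous and integrable, with compactly supported Fourier transform. Then
$$c_N^{-r}\,\mathbb E_\mu h\Big(\frac{x+\xi_N}{c_N}\Big)=(2\pi)^{-r}\int\widehat h(c_Nt)\,e^{it\cdot x}\varphi(t/\sqrt N)^N\,dt.\tag{8}$$
On the domain of integration, $|t|/\sqrt N=O(1/(N\varepsilon_N))\to0$. So the integrand is bounded by $Ce^{-t^\top\Omega t/3}$. By the central limit theorem and dominated convergence, (8) tends to $\int h(u)\phi_\Omega(cu-x)\,du$. The convergence is uniform in $x$ and, since $g$ is bounded, uniform on $\{\det\Omega\ge\delta\}$.

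On the line there are such functions $h_-\le1_{[-1,1]}\le h_+$ with $\int(h_+-h_-)$ arbitrarily small [15]. The indicator of the cube lies between
$$\prod_jh_+(u_j)-\sum_j(h_+-h_-)(u_j)\prod_{i\ne j}h_+(u_i)\qquad\text{and}\qquad\prod_jh_+(u_j).$$
Hence $\sup_x|\kappa_{N,\mu}-\kappa_\Omega|\to0$ uniformly on $\{\det\Omega\ge\delta\}$.

The same Fourier bound, with one fixed majorant, applies to a sum of $n\in[N/3,N]$ of the vectors $g(X_i)$. It shows that such a sum falls in any given cube of side $2N\varepsilon_N$ with probability at most $Cc_N^r\det\Omega^{-1/2}$.

Split the sample into two halves. On $\{\|x+\xi_N\|_\infty\le c_N\}$, one of the centered half-sums has sup norm at least $\sqrt N(\|x\|_\infty-c_N)/2$. By Hoeffding's inequality, this has probability at most $Ce^{-b|x|^2}$. Given that half, the other must fall in a prescribed cube. This proves the bound for $\kappa_{N,\mu}$, and letting $N\to\infty$ proves it for $\kappa_\Omega$. These tail bounds upgrade the uniform convergence to the weighted form. ∎

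*Proof of Proposition 1.* Countably many open sets $O$ as in (A3) cover the targets, so fix one. Let $f$ range over a countable dense subset of $C(\mathcal P)$ containing $1$. For $a\in O$, define
$$G_f(a)=\int f(\mu)\,\frac{\kappa_{\Omega(\mu)}}\omega\,\Pi_a(d\mu)\in C_0(\mathbb R^r),\qquad J_n(a)=\int_{\{\det\Omega<1/n\}}\det\Omega^{-1/2}\,d\Pi_a,$$
and set both to zero off $O$. They are $\nu$-integrable by (A3) and Lemma 3. Almost every $\alpha\in O$ is a Lebesgue point of all of them, has $J_n(\alpha)\to0$, and has $V(\rho)\ge\rho^r/C$ for small $\rho$. Fix such an $\alpha$.

Put $\rho=N^{-1/2}$ and
$$\Gamma_N=\int\omega\Big(\frac{a-\alpha}\rho\Big)\nu(da),\qquad\chi_N(da)=\Gamma_N^{-1}\,\omega\Big(\frac{a-\alpha}\rho\Big)\nu(da).$$
Since $\omega$ is radially decreasing, $\chi_N$ is a mixture of normalized restrictions of $\nu$ to balls centered at $\alpha$. Balls of radius greater than a fixed $\delta$ receive total weight at most $(1+\delta/\rho)^{-r-2}/\Gamma_N=O(\rho^2)$. Hence
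$$\int\|G_f-G_f(\alpha)\|\,d\chi_N\to0,\qquad\int J_n\,d\chi_N\to J_n(\alpha).$$

We have $\mathbb P_\mu(E_N)=(2c_N)^r\kappa_{N,\mu}((a(\mu)-\alpha)/\rho)$. Components with $a(\mu)\notin O$ contribute an exponentially small amount, whereas $(2c_N)^r\Gamma_N\ge N^{-r}/C$. After division by this quantity, Lemma 3 shows that replacing $\kappa_{N,\mu}$ by $\kappa_{\Omega(\mu)}$ on the remaining components costs at most $o(1)+C\int J_n\,d\chi_N$, for each $n$. Therefore
$$\frac{\int f(\mu)\,\mathbb P_\mu(E_N)\,\Pi(d\mu)}{(2c_N)^r\,\Gamma_N}=\int G_f(\alpha)(x)\,\omega(x)\,\nu_{\alpha,\rho}(dx)+o(1).$$
If $\nu_{\alpha,\rho}\to\tau$, the right side tends to $\int f(\mu)\{\int\kappa_{\Omega(\mu)}\,d\tau\}\,\Pi_\alpha(d\mu)$, which is positive for $f=1$. Taking ratios proves (i).

For (ii), repeat the estimate with $f=1$ on the ball $|a-\alpha|\le\rho$ alone, normalizing by $V(\rho)$. Since $G_1(\alpha)$ is bounded below on $B_1$, for all large $N$ we get
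$$\mathbb P(E_N)\ge c_N^rV(\rho)/C\ge N^{-r}/C'.$$
Hoeffding's inequality then gives $\langle h,\widehat P_N-\mu\rangle\to0$ in $\mathbb Q_N$-probability for each $h\in C(\mathcal X)$. By exchangeability, for $h_1,\dots,h_m\in C(\mathcal X)$,
$$\mathbb E_{\mathbb Q_N}\prod_jh_j(X_j)=\mathbb E_{\mathbb Q_N}\prod_j\langle h_j,\widehat P_N\rangle+O(1/N)=\int\prod_j\langle h_j,\mu\rangle\,\Pi_{N,\alpha}(d\mu)+o(1).$$
By the Stone–Weierstrass theorem, the products on the left span a dense subspace of $C(\mathcal X^m)$. Those on the right, as $m$ varies, span a dense subspace of $C(\mathcal P)$. Since $\mathcal P$ is compact, (ii) follows. ∎
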